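# Scaling Laws Beyond the Width: Multiple Regression with Finite Neural Tangent Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Solvable models of neural scaling replace a network by a Gaussian sketch of a fixed feature map. The sketch has a single power-law spectrum, and different outputs never interact. We show that the tangent kernel of an actual ReLU network behaves differently in both respects. For any fixed input dimension $d\ge3$, any fixed number $L\ge2$ of hidden layers of width $m$, and any number $p$ of outputs, we determine its spectrum up to the number of parameters, within logarithmic factors. With one output, the infinite-width exponent $1+1/d$ holds up to index $m$. From there to index $m^2$ the exponent is $1+1/d+3/(d-1)$. With $p\le m$ outputs, the break comes after $m/p$ modes per output. As a result, the test error of one-pass SGD on the linearized network contains a product of powers of $p/m$ and of the training time. We prove this as a lower bound at all times, and we match it over a polynomially long range past the break.

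## 1 Introduction

The test loss of large models is commonly fitted by a constant, plus a power of the model size, plus a power of the sample size [KMH+20, HBM+22]. Lin et al. [LWK+24] derived this form for sketched linear regression. Chen et al. [CGL+25] carried that analysis to vector-valued labels and to kernel features, and named the neural tangent kernel (NTK) as a next target.

Two features of their model keep it far from a network. The kernel features are assumed Gaussian, and every output has its own parameters. In a network, the gradient with respect to a hidden weight matrix is the outer product of a backward signal and a forward signal. Its $m^2$ coordinates come from only $O(m)$ neurons, and all outputs share them. Multiple regression and kernel regression thus meet in one object, and we ask:

> *Which scaling law does the tangent kernel of a finite network with many outputs obey?*

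Our contributions are the following.

- We find the spectrum of the finite-width NTK up to the parameter count, for every number of outputs (Theorem 4.1). It is a broken power law whose exponents do not depend on the depth.
- We derive a scaling law for one-pass SGD in the width, the number of outputs and the sample size (Theorem 4.4). The lower bound holds at all times. The upper bound holds until $m^{2-3/(d+2)}$ modes have been learned.
- We conclude that the additive form fails for this model, and that sharing a network among $p$ outputs divides its effective width by $p$.

**Roadmap.** Section 2 reviews earlier work, Section 3 sets up the model, and Section 4 states the results. Section 5 bounds the spectrum from both sides. Section 6 treats the bias and Section 7 the excess error. Section 8 concludes. Estimates on random layers are proved in the appendix.

## 2 Related Work

### 2.1 Scaling Laws

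Sketched linear models are studied in [LWK+24, BAP24, PPXP24, CGL+25]. Their covariance inherits the exponent of the data up to the sketch dimension, and [PXZ26] proves the same after a polynomial activation. A term mixing model size and time already occurs in [PPXP24], although the spectrum there has no break. Experiments in [VBN22] found a smaller data exponent for a finite-width NTK than for its infinite-width limit.

### 2.2 Regression with Tangent Kernels

At infinite width the outputs decouple [JGH18], and the ReLU NTK on a $d$-dimensional domain has eigenvalues of order $k^{-1-1/d}$ [BB21, VY21]. Kernel learning rates transfer to networks whose width is polynomially large in the sample size [ZWL+26]. At smaller widths, the limiting spectrum [FW20] and the smallest eigenvalue near the interpolation threshold [MZ22, BAM22] have been studied when the input dimension grows. In fixed dimension, the bound of [KMM24] for deep networks needs a layer wider than the sample. We know of no earlier two-sided estimate in fixed dimension between the width and the parameter count.

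We borrow several tools: arc-cosine kernels [CS09], ridge leverage scores [Bac17], the box-norm inequality [Gow07], Maurey's sampling argument [Bar93], local nondeterminism [Ber73], and the usual analysis of averaged SGD [DB16]. The counting of neurons that switch in a small region is in the spirit of [HR19].

## 3 Preliminaries

Section 3.1 fixes notation, Section 3.2 defines the kernel, and Section 3.3 defines the algorithm.

### 3.1 Notations

Fix $d\ge3$ and $L\ge2$, and let $m$ be large. Constants may depend on $d$, $L$ and the constants in our assumptions. We write $A\lesssim B$ for $A\le CB$, and $A\lessapprox B$ for $A\le B\log^Cm$. The two-sided versions are $\asymp$ and $\approx$.

An event holds *w.h.p.* if its probability tends to one as $m\to\infty$, uniformly in the other parameters. It holds *w.o.p.* if it fails with probability $O_A(m^{-A})$ for every $A$. We drop such failures from expectations of quantities with polynomially bounded moments.

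Let $\mathcal X=[0,1]^d$ with Lebesgue measure. For dyadic $t$, a *$t$-cell* is a dyadic cube of side $t$, and $E_t$ averages a function over each $t$-cell.

For an operator $X$, let $\mathrm{Tail}_N(X)$ be its squared Hilbert–Schmidt distance to the operators of rank at most $N$. The singular value decomposition gives

$$\mathrm{Tail}_{jN}\Big(\sum_{i\le j}X_i\Big)\le j\sum_{i\le j}\mathrm{Tail}_N(X_i),\qquad \mathrm{Tail}_{2N}(XM)\le \mathrm{Tail}_N(X)\frac{\|M\|_{HS}^2}{N},\tag{1}$$

$$\mathrm{Tail}_N(X)\ge\|X\|_{HS}^2-\sqrt N\,\|XX^*\|_{HS}.\tag{2}$$

For a matrix-valued function $B$ with $p$ rows and a vector-valued function $g$, let $B\otimes g$ be the operator $M\mapsto B(\cdot)Mg(\cdot)$ into $L^2(\mathcal X;\mathbb R^p)$. Its squared Hilbert–Schmidt norm is $\int\|B\|_F^2|g|^2$.

### 3.2 Multiple Regression with the Tangent Kernel

**Definition 3.1 (Network).** Let $h_0(x)=(1,x)$, and for $\ell\le L$ let

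$$z_\ell=W_\ell h_{\ell-1}\in\mathbb R^m,\qquad h_\ell=\big(1,\ (z_\ell)_+/\sqrt m\big).$$

The output is $W_{L+1}h_L\in\mathbb R^p$. All $P\asymp m(m+p)$ weights are independent $\mathcal N(0,1)$.

**Definition 3.2 (Tangent kernel).** Let $J(x)\in\mathbb R^{p\times P}$ be the Jacobian of the output in the weights. We view $J$ as an operator from $\mathbb R^P$ to $L^2(\mathcal X;\mathbb R^p)$. The NTK is $H=JJ^*$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$.

The block of $J$ belonging to $W_\ell$ is $B_\ell\otimes h_{\ell-1}$. Here $B_\ell$ is the Jacobian of the output in $z_\ell$, and $B_{L+1}=I_p$. The $i$-th column of $B_L$ is $m^{-1/2}a_i\mathbf 1\{z_{L,i}>0\}$, where $a_i\in\mathbb R^p$ is the outgoing weight vector of neuron $i$.

### 3.3 One-pass SGD and the Excess Error

Given independent samples $(x_t,y_t)$ with regression function $f^*$, set $v_0=0$ and

$$v_t=v_{t-1}-\gamma J(x_t)^\top\big(J(x_t)v_{t-1}-y_t\big),\qquad \bar v=\frac1n\sum_{t<n}v_t.$$

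The training time is $T=\gamma n$. The error per output above the irreducible loss is

$$\mathsf{Excess}=p^{-1}\,\mathbb E\|J\bar v-f^*\|^2.$$

The expectation is over $f^*$ and the samples, with the network held fixed.

## 4 Main Results

Section 4.1 gives the spectrum and Section 4.2 the scaling law.

### 4.1 Spectrum of the Tangent Kernel

For real $k\ge1$, define three lengths

$$\delta=k^{-1/d},\qquad r=\min\Big\{1,\frac m{kp}\Big\}^{\frac1{d-1}},\qquad \rho=\min\Big\{1,\frac mk\Big\}^{\frac1{d-1}},$$

and put $\tau(k)=\delta r^3+\rho\delta^3$ and $\mu(k)=\tau(k)/k$. For $k'\ge k$,

$$(k/k')^{C}\le\tau(k')/\tau(k)\le(k/k')^{1/d}.\tag{3}$$

**Theorem 4.1 (Finite-width spectrum).** There is a constant $C$ such that, for every $p\ge1$ and every integer $1\le k\le P/(p\log^Cm)$, w.h.p.

$$\lambda_{kp}\approx\mu(k)=k^{-1-\frac1d}\min\Big\{1,\frac m{kp}\Big\}^{\frac3{d-1}}+k^{-1-\frac3d}\min\Big\{1,\frac mk\Big\}^{\frac1{d-1}}.$$

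*Proof.* Lemmas 5.1 and 5.3, together with (3), give $\mathrm{Tail}_{kp}(J)\approx p\tau(k)$. The upper bound follows from $\lambda_{kp}\le 2\,\mathrm{Tail}_{kp/2}(J)/(kp)$.

For the lower bound, take $k'=\lceil k\log^Am\rceil$ with $A$ large. By Lemma 5.1 and (3), $\mathrm{Tail}_{k'p}(J)\le\frac12\mathrm{Tail}_{kp}(J)$. Hence $k'p\,\lambda_{kp}\ge\frac12\mathrm{Tail}_{kp}(J)$. ∎

The lengths have a geometric meaning. A tangent function can jump only across the $O(m)$ hypersurfaces on which a neuron switches. To obtain $kp>m$ modes, the height of each jump must vary along its hypersurface at the scale $r$ given by $mr^{1-d}=kp$. ReLU features have energy $r^3$ at that scale. The second term arises from kinks in the same way.

### 4.2 Scaling Law for Multiple Kernel Regression

**Assumption 4.2 (Data).** The input $x$ is uniform on $\mathcal X$, and $y=f^*(x)+\xi$. The noise $\xi$ is independent and centered, with covariance at most $\sigma^2I_p$.

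**Assumption 4.3 (Power-law prior).** Fix $0<s\le1/2$ and put $b=2s/d$. The coordinates of $f^*$ are centered, uncorrelated random fields, independent of the network. They have a common covariance operator with eigenvalues $\gtrsim j^{-1-b}$. Each coordinate $f$ satisfies $\mathbb Ef(x)^2\lesssim1$ and $\mathbb E|f(x)-f(y)|^2\lesssim|x-y|^{2s}$.

Matérn fields of smoothness $s$ satisfy this assumption. The case $s=1/2$ includes the isotropic parameter prior of [CGL+25] for the features of the Laplace kernel.

Put $\kappa_1=1+\frac1d$ and $\kappa_2=\kappa_1+\frac3{d-1}$, and let

$$\mathcal E=T^{-b/\kappa_1}+\Big(\frac pm\Big)^{b(1-\kappa_1/\kappa_2)}T^{-b/\kappa_2}+\Big(\frac pP\Big)^b.$$

**Theorem 4.4 (Scaling law).** Suppose that:

- Assumptions 4.2 and 4.3 hold, and $p\le m$;
- $\gamma$ is at most a sufficiently small constant, and $T\ge1$;
- $k_T\ge1$ is the solution of $\mu(k_T)=1/T$.

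Then the following hold w.h.p.

- **Part 1.** $\mathsf{Excess}\gtrapprox\min\{k_T,P/p\}^{-b}$.
- **Part 2.** If $p\le m^{(2d-4)/(3d-2)}$, then $\mathsf{Excess}\gtrapprox\mathcal E$.
- **Part 3.** If in addition $pk_T\le m^{2-3/(d+2)}$, then $\mathsf{Excess}\le m^\eta\,\mathcal E$ for each fixed $\eta>0$.

*Proof.* **Part 1** is Part 1 of Lemma 7.1.

**Part 2.** On $1\le k\le m^2/p$, the ratio $r^3/(\rho\delta^2)$ starts at $1$, increases until $k=m/p$, and then decreases. Its final value is at least $1$ exactly when $p^{3d-2}\le m^{2d-4}$. So the first term of $\mu$ dominates throughout. Solving $\mu(k)=1/T$ gives $\min\{k_T,P/p\}^{-b}\asymp\mathcal E$.

**Part 3.** At $k=k_T$ we have $r^3\ge\rho\delta^2\ge\delta^3$, $r\ge m^{-1/(d+2)}$ and $1/T\le2\delta^{d+1}r^3$. Apply Lemma 6.3 and Part 2 of Lemma 7.1, and use $\tau(k)\le2\delta\le2\delta^{2s}$. ∎

The first term of $\mathcal E$ is the infinite-width rate. The second takes over at $T=(m/p)^{\kappa_1}$, when only $m$ modes have been learned in total. For $p=1$, Parts 2 and 3 identify the error as a product of powers of $m$ and $T$ on an open set of exponents $\log T/\log m$. No sum of a power of $m$ and a power of $T$ agrees with it there.

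For $p=m$, Part 1 gives $\mathsf{Excess}\gtrapprox T^{-2s/(d+3)}$. In that case the infinite-width rate $T^{-2s/(d+1)}$ fails at every polynomial time scale.

## 5 Approximation Error Bounds for the Tangent Kernel

We estimate the error of the best low-rank approximation of $J$, from above in Section 5.1 and from below in Section 5.2. The terms *regular*, *tame*, *near* and *box* are defined in the appendix.

### 5.1 Upper Bound of the Approximation Error

**Lemma 5.1.** For every $k\ge1$, w.h.p. $\|J\|_{HS}^2\lessapprox p$ and $\mathrm{Tail}_{kp}(J)\lessapprox p\tau(k)$.

*Proof.* The first bound follows from Lemma A.3 and Markov's inequality. For the second we may assume $kp\le P$, so that $1/m\le\delta\le\rho$. Replace $r$ by $\max\{r,\delta\}$, which at most doubles $\tau$, and round the lengths to dyadic values $\delta\le r\le\rho$.

Consider one block $B\otimes h$. On each $t$-cell, let $\bar B_t$ be the value of $B$ at the center, and let $\bar h_t$ be the affine Taylor polynomial of $h$ there. As exceptions, set $\bar B_\rho=0$ if $k\le m$, and $\bar h_r=0$ if $kp\le m$. Then

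$$\begin{aligned}B\otimes h={}&\bar B_\rho\otimes h+(B-\bar B_\rho)\otimes\bar h_r+(\bar B_\delta-\bar B_\rho)\otimes(\bar h_\delta-\bar h_r)\\&+(B-\bar B_\delta)\otimes(h-\bar h_r)+(\bar B_\delta-\bar B_\rho)\otimes(h-\bar h_\delta).\end{aligned}$$

By Lemmas A.2 and A.3, the second line has expected squared Hilbert–Schmidt norm $\lessapprox p(\delta r^3+\rho\delta^3)$.

We bound the rank of the first line. On a $t$-cell only $M\lessapprox mt$ neurons switch. There, every coordinate of $h$ is a linear combination of $1$, $x$ and the outputs of these neurons. So the vectors $h(x)$ span at most $d+1+M$ dimensions.

Let $x_0$ be the center of the cell, and let $D_j$ be the diagonal gate matrix of layer $j$. Telescoping writes $B(x)-B(x_0)$ as a sum of terms

$$A(x)\,\big(D_j(x)-D_j(x_0)\big)\,A'(x_0).$$

So the rows of $B(x)$ span at most $p+M$ dimensions as $x$ ranges over the cell.

Summing over cells, the three terms of the first line, when nonzero, have ranks

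$$\lessapprox pm\rho^{1-d},\qquad\lessapprox pr^{-d}+mr^{1-d},\qquad\lesssim p\delta^{-d}.$$

Each is $\lessapprox kp$. By (1) and Markov's inequality, $\mathrm{Tail}_{kp\log^Cm}(J)\lessapprox p\tau(k)$. Now replace $k$ by $k/\log^Cm$ and use (3). If this number is below $1$, the bound on $\|J\|_{HS}$ suffices. ∎

### 5.2 Lower Bound of the Approximation Error

Steps and ReLUs are strongly correlated with each other. The differenced neurons $\Delta_1,\Delta_3$ of Lemma A.4 live on thin shells, and a second moment computation suffices for them. Lemma A.5 then carries the bound back to the network.

Let $V(x)\in\mathbb R^m$ have independent entries $m^{-1/2}\Delta_3(x)$, built at scale $\varepsilon_2$ on a regular map. Conditionally on $V$ and on a second regular map, let $U(x)\in\mathbb R^{p\times m}$ have independent columns $m^{-1/2}a\Delta_1(x)$, built at scale $\varepsilon_1$ on the second map. Here $a\sim\mathcal N(0,I_p)$.

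**Lemma 5.2.** Let $m^{-2/3}\lesssim\varepsilon_1,\varepsilon_2\le c_0$. In each row below, w.h.p. $\mathrm{Tail}_{pk_*/\log^Cm}(Y)\gtrsim S$.

| $Y$ | $S$ | $1/k_*$ |
|---|---|---|
| $U\otimes1$ | $p\varepsilon_1$ | $\varepsilon_1^d+p/m$ |
| $I_p\otimes V$ | $p\varepsilon_2^3$ | $\varepsilon_2^d+1/m$ |
| $U\otimes V$ | $p\varepsilon_1\varepsilon_2^3$ | $\min(\varepsilon_1,\varepsilon_2)^d+\dfrac{\varepsilon_1^d+p\varepsilon_2^d}{m\max(\varepsilon_1,\varepsilon_2)}+\dfrac p{m^2}$ |

*Proof.* By Lemma A.4, $\|U(x)\|_F^2$ and $|V(x)|^2$ have means $\asymp p\varepsilon_1$ and $\asymp\varepsilon_2^3$. Their relative variances are $\lessapprox m^{-1/3}$. So w.h.p. both exceed half their means on half of $\mathcal X$, and $\|Y\|_{HS}^2\gtrsim S$.

With $t=|x-y|$, the same lemma gives

$$\mathbb E\|U(x)U(y)^\top\|_F^2\lessapprox p\varepsilon_1^2\Big[(1+t/\varepsilon_1)^{-d-1}+\frac p{m(\varepsilon_1+t)}\Big],$$

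$$\mathbb E\langle V(x),V(y)\rangle^2\lessapprox\varepsilon_2^6\Big[(1+t/\varepsilon_2)^{-d-1}+\frac1{m(\varepsilon_2+t)}\Big].$$

Integrate the first bound, the second bound, or their product. Since $t^{-2}$ is integrable for $d\ge3$, each case gives $\mathbb E\|YY^*\|_{HS}^2\lessapprox S^2/(pk_*)$. Markov's inequality and (2) finish the proof. ∎

**Lemma 5.3.** Let $1\le k\le\max\{m,m^2/p\}/\log^Cm$, with $C$ large. There is a deterministic $N\gtrapprox kp$ such that w.h.p. $\mathrm{Tail}_N(J)\gtrapprox p\tau(k)$.

*Proof.* Deleting columns can only reduce a tail, so we may work with any part of a block. Note that $\delta\ge m^{-2/3}$.

**Case 1: $kp\le m$.** Here $\tau\asymp\delta$. A box on $W_L$ at scale $c_0\delta$ turns $B_L\otimes1$ into $U\otimes1$. Apply Lemmas 5.2 and A.5.

**Case 2: $k\le m$ and $\delta r^3\le\delta^3$.** Here $\tau\asymp\delta^3$. The same box turns $I_p\otimes h_L$ into $I_p\otimes V$, and the same lemmas apply.

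**Case 3: $m<kp\le m^2/\log^Cm$ and $r\ge\delta$.** We prove the lower bound $p\delta r^3$. Condition on a regular $g=h_{L-2}$, and write

$$h=h_{L-1}=(1,u_1/\sqrt m,\dots,u_m/\sqrt m).$$

A box on $W_L$ at scale $c_0\delta$ turns $B_L\otimes h$ into $U\otimes h$. Build $V$ on $g$ at scale $c_0r$ from new weights. Lemma 5.2 gives

$$\mathrm{Tail}_{2N}(U\otimes V)\gtrsim p\delta r^3\quad\text{for some }N\gtrapprox kp.\tag{4}$$

We show that, on the support of each column of $U$, the old neurons can imitate the new ones.

Fix a column of $U$, with differenced neuron $\Delta_1$ and box center $(w_0,\dots,w_m)$. Fix an entry of $V$, with differenced neuron $\Delta_3$, and let $u_{m+1}$ be the ReLU neuron at one of its corners. Then $u_1,\dots,u_{m+1}$ are i.i.d. Split $w_0=w_0'+w_0''$ into independent Gaussians with $\operatorname{Var}w_0''=r^2/2$. Draw $w_{m+1}\sim\mathcal N(0,1)$, and put

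$$\Sigma=\Big\{x:\Big|w_0'+m^{-1/2}\sum_{j\le m+1}w_ju_j(x)\Big|\le r\log^3m\Big\}.$$

This set is symmetric in the pairs $(w_j,u_j)$ and does not depend on $w_0''$. Since $r\ge\max\{\delta,m^{-1/2}\}$, it contains the support of $\Delta_1$ w.o.p.

Let $\pi=\log^{-A}m$, take a dyadic $r_0\asymp\pi r$, and put $\lambda=r_0^{d+3}$. The density of $w_0'$ is bounded. By tameness, $\Sigma$ therefore has expected volume $\lessapprox r$, and it meets $\lessapprox rr_0^{-d}$ cells of side $r_0$ in expectation.

Let $\Gamma$ be the Gram matrix of the $m+1$ functions $u_j/\sqrt m$ in $L^2(\Sigma)$. Their Taylor approximation on these cells has rank $d+1$ per cell and pointwise squared error $\lessapprox r_0^3$. Hence

$$\mathbb E\operatorname{tr}\Gamma(\Gamma+\lambda)^{-1}\le N_0:=rr_0^{-d}\log^{C'}m,$$

where $C'$ does not depend on $A$. By the Schur complement formula, the last diagonal entry of $\Gamma(\Gamma+\lambda)^{-1}$ is $Q/(1+Q)$, where

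$$m\lambda Q=\min_{v:\,v_0=0}\ \|u_{m+1}-\langle v,h\rangle\|_{L^2(\Sigma)}^2+\lambda|v|^2.$$

By exchangeability, this entry has mean at most $N_0/m$. Since $r^{1-d}=kp/m$, we have $2N_0\le\pi m$ when $C$ is large in terms of $A$. So with probability at least $1-\pi$ we have $Q\le2N_0/(\pi m)$. The minimizer then satisfies

$$|v|^2\le2N_0/\pi,\qquad\|u_{m+1}-\langle v,h\rangle\|_{L^2(\Sigma)}^2\lessapprox\pi^2r^4.$$

Neither this event nor $v$ depends on $w_0''$. Averaging over $w_0''$ and using Part 2 of Lemma A.4 bounds $\Delta_1(x)^2$ by $\lessapprox(\delta/r)\mathbf 1_\Sigma(x)$. On this event, the error $\int\Delta_1^2(u_{m+1}-\langle v,h\rangle)^2$ therefore contributes $\lessapprox\pi^2\delta r^3$ in expectation.

For column $i$ and entry $j$, let $v_{ij}$ be the alternating sum of these minimizers if all corners succeed, and let $v_{ij}=0$ otherwise. Part 3 of Lemma A.4 gives

$$\mathbb E\Big(\int\Delta_1^2\Delta_3^2\Big)^2\lessapprox\delta^2r^6\iint|x-y|^{-2}\lesssim\delta^2r^6.$$

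By Cauchy–Schwarz, the failures contribute $\lessapprox\sqrt\pi\,\delta r^3$.

Let $M$ send the $(i,j)$ matrix unit to the matrix whose only nonzero row is $v_{ij}/\sqrt m$, in position $i$. We have shown

$$\mathbb E\|U\otimes V-(U\otimes h)M\|_{HS}^2\lessapprox\sqrt\pi\,p\delta r^3,\qquad\|M\|_{HS}^2\lesssim mN_0/\pi.$$

The logarithmic factor in the first bound does not depend on $A$. Fix $A$ so large that this error is $o(p\delta r^3)$. Then $\|M\|_{HS}^2\lessapprox kp$, so (4) and (1) give $\mathrm{Tail}_N(U\otimes h)\gtrapprox p\delta r^3$ w.h.p. Apply Lemma A.5.

**Case 4: $k>m$ and $\delta r^3\log^{C_1}m\le\rho\delta^3$, with $C_1$ large.** Here $\tau\asymp\rho\delta^3$. Take a box on $W_{L-1}$ at scale $c_0\delta$. At corner $\omega$, write $B^\omega$ for $B_L$, and $h^\omega$ for $h_{L-1}$ without its constant coordinate. Then

$$\sum_\omega(-1)^{|\omega|}B^\omega\otimes h^\omega=B^0\otimes V+Z,\qquad Z=\sum_\omega(-1)^{|\omega|}(B^\omega-B^0)\otimes h^\omega.$$

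A second box, on $W_L$ at scale $c_0\rho$, turns $B^0\otimes V$ into $U\otimes V$. Since $\rho\ge m/k\ge p/m$, Lemma 5.2 applies with $k_*\gtrsim k$. With Lemma A.5 it gives $\mathrm{Tail}_{2N}(B^0\otimes V)\gtrsim p\rho\delta^3$ for some $N\gtrapprox kp$.

W.o.p. $\sup|h^\omega-h^0|\lesssim\delta$, so $\mathbb E\|B^\omega(x)-B^0(x)\|_F^2\lesssim p\delta$. Take a dyadic $t\asymp\max\{r,\delta\}\log^Am$. On each $t$-cell, w.o.p. the only nonzero columns of $B^\omega-B^0$ belong to neurons that are near the cell at corner $0$.

Replacing $h^\omega$ in $Z$ by its Taylor polynomials on $t$-cells thus gives an operator of rank $\lessapprox mt^{1-d}$. For large $A$ this rank is at most $N$. Hence $\mathrm{Tail}_N(Z)\lessapprox p\delta t^3$. This is $o(p\rho\delta^3)$ for large $C_1$, because

$$\rho/\delta=(m\delta)^{1/(d-1)}\ge m^{1/(3d)}.\tag{5}$$

Apply (1), and then Lemma A.5 to the first box.

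**The cases are exhaustive.** If Cases 1, 2 and 4 do not apply, then $kp>m$ and $\delta r^3\gtrapprox\tau$. If $k\le m$, then $r\ge\delta^{2/3}$, so $kp=mr^{1-d}\le m^{5/3}$. If $k>m$, then $r^3\gtrapprox\rho\delta^2$, so $r\ge\delta$ by (5). In both situations Case 3 applies. ∎

## 6 Bias Error Bounds

Eigenvalues alone do not show that the target is learned. We therefore construct an approximation of it using the weights $W_L$. Section 6.1 builds bump functions, Section 6.2 fits one scale, and Section 6.3 iterates.

Throughout, $h=h_{L-1}$, $p\le m$ and $r\ge\max\{\delta,m^{-1/(d+2)}\}$. In particular $\delta\ge m^{-2/3}$.

### 6.1 Bump Functions in the Forward Features

**Lemma 6.1.** Let $m^{-1/(d+2)}\lesssim R\le c_0$. W.o.p. there is a map $\psi:\mathcal X\to\mathbb R^{m+1}$, independent of $W_L$ and $W_{L+1}$, for which $K(x,y)=\langle h(x),\psi(y)\rangle$ has the following properties.

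- **Part 1.** $|\psi|^2\lessapprox R^{-3}$, $|\nabla_xK|\lessapprox1/R$ and $|K(y,y)-1|\lessapprox m^{-1/5}$.
- **Part 2.** $K=K_1+K_2$, where
$$\sup_y\int\big(R^{-1}K_1^2+R|\nabla_xK_1|^2+K_2^2+|\nabla_xK_2|^2\big)\,dx\lessapprox R^{d-1}.$$

*Proof.* Realize $W_{L-1}$ as corner $0$ of a box at scale $R$, with differenced layer $V$. Put $\psi(y)=2^q(0,V(y))/\Phi_3(y,y)$. By Lemmas A.2 and A.4, $V(y)$ has $\lessapprox mR$ nonzero entries, each of size $\lessapprox R/\sqrt m$. This gives the first two bounds.

Given $h_{L-2}$, the mean of $K$ is $K_1=\Phi_3(x,y)/\Phi_3(y,y)$. It satisfies its share of Part 2 by Lemma A.4.

Both $R^3K_2$ and $R^3\nabla_xK_2$ are averages of $m$ independent centered terms, of size $\lessapprox R$ and variance $\lessapprox R^3$. Bernstein's inequality gives, w.o.p. at each $(x,y)$,

$$K_2^2+|\nabla_xK_2|^2\lessapprox(mR^3)^{-1}\lesssim\min\{R^{d-1},m^{-2/5}\}.$$

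A polynomial net makes the bound on $K_2$ uniform in $(x,y)$, and the bound on $\nabla_xK_2$ uniform in $y$. Fubini's theorem handles the integral of the latter over $x$. ∎

### 6.2 Fitting One Scale

Fix $0<\eta\le1/5$ and put $\alpha=1-\eta$. Take a dyadic $\delta_0\asymp m^{(d+4)\eta}\delta$, and assume $\delta_0\le1$. Define

$$\|f\|_*^2=\|f\|^2+\sum_{\delta_0\le t\le1}t^{-\alpha}\|f-E_tf\|^2,$$

where $t$ is dyadic. A *batch* is a set of $m'=\lfloor m/\log^3m\rfloor$ neurons of layer $L$.

We condition on the first $L-1$ layers and on the maps $\psi$. By Fubini's theorem and Markov's inequality, w.h.p. the conditional failure probability in Lemma A.6, averaged over lines, is below any prescribed power of $1/m$.

**Lemma 6.2.** Let $\delta_0\le t\le1$, and let $f:\mathcal X\to\mathbb R^p$ be constant on $t$-cells. From the randomness of one batch we can construct $v$ with

$$\mathbb E|v|^2\le m^{C\eta}t^{-d-1}r^{-3}\|f\|^2,\qquad\mathbb E\|Jv-f\|_*^2\lessapprox m^{-\eta^2}t^{-\alpha}\|f\|^2.$$

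*Proof.* **Step 1: Construction.** Put $\varepsilon=tm^{-\eta}$ and $R=c_0\max\{t,r\}$, and take $\psi$ from Lemma 6.1. Realize neuron $i$ of the batch as corner $0$ of a box at scale $\varepsilon$. Let $S_i$ be its gate and $\Delta^i$ its differenced step. Set

$$\Phi=\varepsilon^{-d-1}\Phi_1,\qquad\Lambda(u)=\varepsilon^{-d}(1+|u|/\varepsilon)^{1-2q}.$$

By Lemma A.4, $\Phi(x,y)\asymp\Lambda(x-y)$. Hence $\nu(x)=\int_{\mathcal X}\Phi(x,y)\,dy\asymp1$. Put $F=f/\nu$, and extend $f$ and $F$ by zero.

Let $v$ be supported on the rows of the batch in the $W_L$ block, with row $i$ equal to $(2^q\sqrt m/m')\,c_i$, where

$$c_i=\varepsilon^{-d-1}\int\psi(y)\Delta^i(y)\langle a_i,F(y)\rangle\,dy.$$

With $\zeta_i=\langle c_i,h\rangle$, we obtain

$$Jv=\frac{2^q}{m'}\sum_ia_iS_i\zeta_i,\qquad\mathbb EJv(x)=\int\Phi(x,y)K(x,y)F(y)\,dy.$$

The Schur test for $\Phi$ shows that, for any vector-valued $\chi$ and $j\in\{0,1\}$,

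$$\mathbb E\,|a_i|^{2j}\Big|\varepsilon^{-d-1}\!\int\chi\,\Delta^i\langle a_i,F\rangle\Big|^2\lesssim p^j\varepsilon^{-d-1}\!\int|\chi|^2|f|^2.\tag{6}$$

Taking $\chi=\psi$ proves the bound on $\mathbb E|v|^2$.

We will use that $\|g-E_{t'}g\|^2\lesssim\sup_u\int|g(x+u)-g(x)|^2dx$. Here $u$ ranges over axis-parallel vectors of length at most $t'$, and both points lie in $\mathcal X$.

**Step 2: The mean.** Write $\bar u=|u|+1/m$. The gradient of $h/|h|$ has the Hölder bound of a regular map. So translating $x$ and $y$ by $u$ changes the angle $\theta(x,y)$ by $\lessapprox|x-y|\bar u^{1/2}$. By Lemma A.4,

$$|\Phi(x+u,y+u)-\Phi(x,y)|\lessapprox\bar u^{1/2}\Lambda(x-y).$$

View $\Phi$ as an integral operator. For any $G$ vanishing outside $\mathcal X$, it follows that

$$|\Phi G(x+u)-\Phi G(x)|\lessapprox\int\Lambda(y-x)\big(|G(y+u)-G(y)|+\bar u^{1/2}|G(y)|\big)\,dy.\tag{7}$$

With $G=\mathbf 1_{\mathcal X}$, this shows that $|\nu(x+u)-\nu(x)|^2$ has average $\lessapprox\bar u/t$ on each $t$-cell. Since $f$ is constant on these cells,

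$$\|F(\cdot+u)-F\|_{L^2(\mathbb R^d)}^2\lessapprox(\bar u/t)\|f\|^2.$$

By (7), the increments of $\Phi F$ obey the same bound. Also $\Phi F(x)-f(x)=\int\Phi(x,y)(F(y)-F(x))\,dy$, so $\|\Phi F-f\|^2\lessapprox(\varepsilon/t)\|f\|^2$.

The remaining kernel $\Phi\cdot(K-1)$ has size $\lessapprox\Lambda(x-y)(\varepsilon+|x-y|)/t$, and its $x$-gradient has size $\lessapprox\Lambda(x-y)/t$. Its contribution has norm $\lessapprox(\varepsilon/t)\|f\|$ and gradient norm $\lessapprox\|f\|/t$.

Thus $e_0=\mathbb EJv-f$ satisfies

$$\|e_0\|^2\lessapprox\frac\varepsilon t\|f\|^2,\qquad\|e_0-E_{t'}e_0\|^2\lessapprox\frac{\min\{\varepsilon,t'\}}t\|f\|^2.$$

Summing over $t'$ gives $\|e_0\|_*^2\lessapprox\varepsilon^\eta t^{-1}\|f\|^2=m^{-\eta^2}t^{-\alpha}\|f\|^2$.

**Step 3: The fluctuation.** Drop the index $i$, and split $\zeta=\zeta^{(1)}+\zeta^{(2)}$ according to $K=K_1+K_2$. For an axis-parallel line $l$, put

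$$I(l)=\int_l\big(R^{-1}|\zeta^{(1)}|^2+R|\nabla\zeta^{(1)}|^2+|\zeta^{(2)}|^2+|\nabla\zeta^{(2)}|^2\big).$$

One-dimensional Sobolev inequalities give $\sup_l\zeta^2\lesssim I(l)$. They also give $\int_l|\zeta(x+u)-\zeta(x)|^2\lesssim|u|I(l)$ for $u$ parallel to $l$.

For $|u|\le t'$, Lemma A.6 shows that $S(x+u)\ne S(x)$ on a subset of $l$ of length $\lesssim m^\eta t'$. The exceptional lines contribute negligibly. Therefore

$$\int_l|(S\zeta)(x+u)-(S\zeta)(x)|^2\lesssim m^\eta t'I(l).$$

Integrate over parallel lines, and apply (6) with Part 2 of Lemma 6.1. Since the neurons are independent, $e_1=Jv-\mathbb EJv$ satisfies

$$\mathbb E\|e_1-E_{t'}e_1\|^2\lessapprox m^{(d+2)\eta}\,\frac{pR^{d-1}}{mt^d}\,\frac{t'}t\,\|f\|^2.$$

The same bound with $t'=1$ holds for $\mathbb E\|e_1\|^2$.

We have $pr^{d-1}/m\le\delta^d$ and $r\ge\delta$. Considering $t\le r$ and $t>r$ separately gives

$$\frac{pR^{d-1}}{mt^d}\le\frac\delta t\lesssim m^{-(d+4)\eta}.$$

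Hence $\mathbb E\|e_1\|_*^2\lessapprox m^{-2\eta}t^{-1}\|f\|^2\le m^{-\eta}t^{-\alpha}\|f\|^2$. ∎

### 6.3 Upper Bound of the Bias Term

**Lemma 6.3.** For each fixed $\eta\in(0,1/5]$, w.h.p.

$$\mathbb E_{f^*}\min_v\big(\|Jv-f^*\|^2+\delta^{d+1}r^3|v|^2\big)\le m^{C\eta}p\,\delta^{2s}.$$

*Proof.* If $\delta_0>1$, take $v=0$. Otherwise, decompose a given $f$ as

$$f=\sum_{\delta_0\le t\le1}f_t+(f-E_{\delta_0}f),$$

where $f_1=E_1f$, and $f_t=E_tf-E_{2t}f$ for $t<1$. Then $\|f_t\|^2\lesssim t^\alpha\|f\|_*^2$. The last term has squared norm at most $\delta_0^\alpha\|f\|_*^2$, and we leave it unfitted.

Fit each $f_t$ with its own batch, using Lemma 6.2. The residual $f'=\sum_t(f_t-Jv_t)$ satisfies $\mathbb E\|f'\|_*^2\le\frac14\|f\|_*^2$ for large $m$. Moreover,

$$\delta^{d+1}r^3\sum_t\mathbb E|v_t|^2\le m^{C\eta}\delta^\alpha\|f\|_*^2.$$

Repeat the procedure on $f'$ with unused batches, which are independent of $f'$. A total of $\lceil\log m\rceil$ rounds needs $O(\log^2m)$ batches, and that many are available. The costs and the unfitted terms decrease geometrically. So the expected objective is at most $m^{C\eta}\delta^\alpha\|f\|_*^2$.

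Assumption 4.3 gives $\mathbb E\|f^*\|_*^2\lessapprox p\max\{1,\delta^{2s-\alpha}\}$, and $\delta^\alpha\le m^\eta\delta^{2s}$. Markov's inequality completes the proof. ∎

## 7 Excess Error of One-pass SGD

The last step uses only that the features are bounded.

**Lemma 7.1.** Under the three hypotheses of Theorem 4.4, the following hold w.h.p.

- **Part 1.** $\mathsf{Excess}\gtrapprox\min\{k_T,P/p\}^{-b}$.
- **Part 2.** $\mathsf{Excess}\lessapprox p^{-1}\mathbb E_{f^*}\min_v\big(\|Jv-f^*\|^2+|v|^2/T\big)+\tau(k_T)$.

*Proof.* Since $p\le m$, w.o.p. all weight matrices have norm $O(\sqrt m)$. Hence $\sup_x\|J(x)\|\lesssim1$, and we may assume $\gamma\|J(x)\|^2\le1/2$. Lemma 5.1 gives

$$\sum_j\min\{1,T\lambda_j\}\le pk_T+T\,\mathrm{Tail}_{pk_T}(J)\lessapprox pk_T.\tag{8}$$

**Part 1.** Given $f^*$, the mean of $f^*-Jv_t$ is $(I-\gamma H)^tf^*$. Let $\Pi$ be the spectral projection of $H$ on $[0,1/(2T)]$. On this interval $(1-\gamma\lambda)^t\ge1/2$ for $t\le n$. Jensen's inequality gives

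$$p\cdot\mathsf{Excess}\ge\tfrac14\,\mathbb E\|\Pi f^*\|^2.$$

By (8), $\Pi$ has codimension at most some $N\lessapprox\min\{pk_T,P\}$. Since $\Pi$ is independent of $f^*$, Ky Fan's principle gives

$$\mathbb E\|\Pi f^*\|^2\gtrsim p\sum_{j>\lceil N/p\rceil}j^{-1-b}.$$

This proves Part 1.

**Part 2.** Split $v_t=v_t'+v_t''$ into the runs with labels $f^*(x_t)$ and with labels $\xi_t$. For any $v$, expanding the square gives

$$\mathbb E|v_t'-v|^2\le\mathbb E|v_{t-1}'-v|^2-\tfrac\gamma2\,\mathbb E\|Jv_{t-1}'-f^*\|^2+\gamma\|Jv-f^*\|^2.$$

Telescoping and convexity yield $\mathbb E\|J\bar v'-f^*\|^2\le2\|Jv-f^*\|^2+2|v|^2/T$.

For the second run, let $A_t=J(x_t)^\top J(x_t)$ and $A=\mathbb EA_t=J^*J$. Since $(I-\gamma A_t)^2\preceq I-\gamma A_t$, induction gives $\mathbb E\,v_t''v_t''^\top\preceq\gamma\sigma^2I$. Therefore

$$\mathbb E\|J\bar v''\|^2\le\frac{2\gamma\sigma^2}n\sum_{i<n}\operatorname{tr}A(I-\gamma A)^i\le\frac{2\sigma^2}n\sum_j\min\{1,T\lambda_j\}\lessapprox\gamma p\,\tau(k_T),$$

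where the last step uses (8) and $1/n=\gamma\mu(k_T)$. ∎

## 8 Conclusion

The tangent kernel of a finite ReLU network follows its infinite-width power law for only about $m$ modes, and all outputs share them. We determined the rest of the spectrum, and showed that it produces a scaling law that is not additive in model size and data.

Theorem 4.1 and the lower bounds on the error cover the whole range of modes. The upper bound on the error does not: we have not proved it beyond $m^{2-3/(d+2)}$ learned modes, or for $p>m^{(2d-4)/(3d-2)}$. All results concern the network linearized at initialization. Whether feature learning moves the break remains open.

# Appendix

**Roadmap.** Section A.1 proves regularity of the layers, Section A.2 introduces differenced neurons, and Section A.3 counts zeros along a line.

## A Preliminaries on Random Layers

### A.1 Regularity

**Lemma A.1.** Fix a constant number of points $x_1,\dots,x_j$. W.o.p., for all $\ell\le L$ and $c\in\mathbb R^j$,

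$$\Big|\sum_ic_ih_\ell(x_i)\Big|\gtrsim\Big|\sum_ic_ih_{\ell-1}(x_i)\Big|.$$

*Proof.* Condition on $g=h_{\ell-1}$, and let $z=\langle w,g\rangle$ be a preactivation. Since $z=z_+-(-z)_+$ and $w$ is symmetric, the event

$$\Big|\sum c_iz(x_i)_+\Big|\ge\tfrac12\Big|\sum c_ig(x_i)\Big|$$

has probability at least $\frac12\Pr[|\mathcal N(0,1)|\ge1]>0.15$. As $c$ varies, these events are complements of slabs in $\mathbb R^j$, a class of bounded VC dimension. By the VC inequality, w.o.p. each of them holds for at least $m/10$ neurons. ∎

Call a map $g$ *regular* if it is continuous and piecewise affine with at most $m^C$ pieces, has nonnegative coordinates with the first equal to $1$, and satisfies

$$|g|\le C,\qquad c|x-y|-\tfrac1m\le|g(x)-g(y)|\le C|x-y|,$$

$$\|\nabla g(x)-\nabla g(y)\|\lessapprox\big(|x-y|+\tfrac1m\big)^{1/2}.$$

Its affine Taylor error on a $t$-cell is then $\lessapprox t^{3/2}$ for $t\ge1/m$. The angle $\theta(x,y)$ between $g(x)$ and $g(y)$ satisfies $\cos\theta\gtrsim1$ and $\theta\lesssim|x-y|$. Also $\varepsilon+\theta\asymp\varepsilon+|x-y|$ whenever $\varepsilon\gtrsim1/m$.

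Call $z=\langle w,g\rangle$ *tame* if $|z|,|\nabla z|\le\log m$ and

$$|\nabla z(x)-\nabla z(y)|\le\|\nabla g(x)-\nabla g(y)\|\log m.$$

For regular $g$ and standard Gaussian $w$, this holds w.o.p. by a union bound over pairs of pieces. A neuron is *near* a $t$-cell if $|z|\le t\log^2m$ at its center. A tame neuron that switches in a cell is near it.

**Lemma A.2.** W.o.p., for all $\ell\le L$:

- $\|W_\ell\|\lesssim\sqrt m$, the map $h_\ell$ is regular, and all preactivations are tame;
- for each dyadic $t\ge1/m$, every $t$-cell has $O(mt\log^2m)$ near neurons.

*Proof.* The norm bound is standard, and it gives boundedness and the upper Lipschitz bound. Counting cells of hyperplane arrangements gives $O(m^{d\ell})$ pieces. Lemma A.1, applied to pairs from a grid of mesh $m^{-2}$, gives the lower Lipschitz bound.

The other claims follow by induction on $\ell$. Suppose $h_{\ell-1}$ is regular, so that layer $\ell$ is tame w.o.p. Because of its Gaussian bias, a neuron is near a given cell with probability at most $t\log^2m$. Chernoff's bound gives the count. Finally,

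$$\|\nabla h_\ell(x)-\nabla h_\ell(y)\|\lesssim\|\nabla h_{\ell-1}(x)-\nabla h_{\ell-1}(y)\|+\sqrt{M/m}\,\log m,$$

where $M\lessapprox m|x-y|+1$ is the number of gates that differ at $x$ and $y$. ∎

**Lemma A.3.** With expectations restricted to the event that $\|W_j\|\lesssim\sqrt m$ for all $j\le L$,

$$\mathbb E\|B_\ell(x)\|_F^2\lesssim p,\qquad\mathbb E\|B_\ell(x)-B_\ell(y)\|_F^2\lesssim p|x-y|.$$

*Proof.* The case $\ell=L+1$ is trivial. Otherwise let $A_j=\partial h_j/\partial z_\ell$, so that $\|A_j\|_F\lesssim1$.

A gate with Gaussian weight $w$ differs at two inputs of angle $\theta$ with probability $O(\theta)$. This event depends only on the direction of the projection of $w$ to their plane. So $\mathbb E[\langle w,u\rangle^2;\text{ the gate differs}]\lesssim\theta|u|^2$ for any fixed $u$.

It follows that $\mathbb E\|A_\ell(x)-A_\ell(y)\|_F^2\lesssim|x-y|$. Conditionally on the first $j$ layers,

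$$\mathbb E\|A_{j+1}(x)-A_{j+1}(y)\|_F^2\lesssim\|A_j(x)-A_j(y)\|_F^2+|x-y|.$$

Multiplying $A_L$ by the independent matrix $W_{L+1}$ contributes the factor $p$. ∎

### A.2 Differenced Neurons

Let $q=d+1$ and $c_0=(2q)^{-1/2}$. A *box* at scale $\varepsilon\le c_0$ is the family

$$w^\omega=\sqrt{1-q\varepsilon^2}\,w+\varepsilon\sum_{i=1}^q\xi_{i,\omega_i},\qquad\omega\in\{0,1\}^q.$$

Here the center $w$ and the $\xi_{i,j}$ are independent standard Gaussian vectors or matrices. Each corner $w^\omega$ is again standard Gaussian.

Let $\varphi_1(z)=\mathbf 1\{z>0\}$ and $\varphi_3(z)=z_+$. For a regular $g$ and $\beta\in\{1,3\}$, define

$$\Delta_\beta(x)=\sum_\omega(-1)^{|\omega|}\varphi_\beta(\langle w^\omega,g(x)\rangle).$$

By the symmetry of the box, its covariance is

$$\Phi_\beta(x,y):=\mathbb E\,\Delta_\beta(x)\Delta_\beta(y)=2^q\,\mathbb E\,\varphi_\beta(\langle w^0,g(x)\rangle)\Delta_\beta(y).$$

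**Lemma A.4.** Let $1/m\lesssim\varepsilon\le c_0$.

- **Part 1.** $\Phi_\beta(x,y)=(|g(x)||g(y)|)^{(\beta-1)/2}\,\Psi(\theta(x,y))$, where
$$\Psi(\theta)\asymp\varepsilon^\beta(1+\theta/\varepsilon)^{\beta-2q},\qquad|\Psi'(\theta)|\lesssim\Psi(\theta)/(\varepsilon+\theta).$$
- **Part 2.** W.o.p., for all $x$, $|\Delta_\beta(x)|\lessapprox\varepsilon^{(\beta-1)/2}\,\mathbf 1\{|\langle w,g(x)\rangle|\le C\varepsilon\log m\}$.
- **Part 3.** $\mathbb E\,\Delta_\beta(x)^2\Delta_\beta(y)^2\lessapprox\varepsilon^{2\beta}/(\varepsilon+|x-y|)$.

*Proof.* **Part 1.** Let $\chi_\beta(u)=\mathbb E\varphi_\beta(Z)\varphi_\beta(Z')$ for standard Gaussians with correlation $u$. Then $\chi_3'=\chi_1$, and $\chi_1'$ is a positive multiple of $(1-u^2)^{-1/2}$. So $\chi_\beta^{(j)}(u)\asymp(1-u)^{\beta/2-j}$ on $[c,1)$ for each $j\ge2$.

Two corners that differ in $j$ places give correlation $(1-j\varepsilon^2)\cos\theta$. The integral formula for a $q$-th difference yields

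$$\Psi(\theta)=(2\varepsilon^2\cos\theta)^q\;\mathbb E\,\chi_\beta^{(q)}\big((1-\varepsilon^2X)\cos\theta\big)\asymp\varepsilon^{2q}\,\mathbb E(\varepsilon^2X+\theta^2)^{\beta/2-q}.$$

Here $X$ is a sum of $q$ independent uniform variables on $[0,1]$, whose density at $x$ is $O(x^{q-1})$. Differentiating gives

$$|\Psi'(\theta)|\lesssim\Psi(\theta)+\theta\varepsilon^{2q}\,\mathbb E(\varepsilon^2X+\theta^2)^{\beta/2-q-1}.$$

Evaluating these integrals separately for $\theta\le\varepsilon$ and $\theta>\varepsilon$ gives both claims.

**Part 2.** If the fields $\langle\xi_{i,j},g\rangle$ are tame, all corners have the same sign outside the stated set. The alternating sum annihilates affine functions, so it vanishes there. Inside the set, all arguments are $O(\varepsilon\log m)$.

**Part 3.** Given $\langle w,g(x)\rangle$, the variable $\langle w,g(y)\rangle$ has standard deviation $\gtrsim\theta$. So both indicators in Part 2 equal one with probability $\lessapprox\varepsilon^2/(\varepsilon+\theta)$. ∎

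**Lemma A.5.** Let the operator $X(W)$ depend on a standard Gaussian matrix $W$ and on other independent variables. Let $N,S$ be deterministic. If w.h.p.

$$\mathrm{Tail}_N\Big(\sum_\omega(-1)^{|\omega|}X(W^\omega)\Big)\ge S,$$

then w.h.p. $\mathrm{Tail}_{N/2^q}(X(W))\ge S/4^q$.

*Proof.* Suppose the conclusion fails with probability $u$. Condition on the center and the other variables. Apply Cauchy–Schwarz once in each of the $q$ directions of the box, and then use Jensen's inequality. This shows that the conclusion fails at all corners simultaneously with probability at least $u^{2^q}$. On that event, (1) contradicts the displayed bound. Hence $u\to0$. ∎

### A.3 Zeros Along a Line

**Lemma A.6.** Fix $\eta>0$, a dyadic $t\ge m^{-2/3}$, and an axis-parallel line in $\mathcal X$. W.o.p., a given preactivation $z$ of layer $L$ has a zero in at most $m^\eta$ of the dyadic intervals of length $t$ on this line.

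*Proof.* Identify the line with $[0,1]$, and suppose the bound fails. Choose a zero in every third such interval. For some dyadic $D\ge t$, there are $\gtrapprox m^\eta$ gaps between successive chosen zeros with length in $[D,2D)$.

On each such gap $z'$ has mean zero, so regularity and tameness give $|z|\lessapprox D^{3/2}$ there. It therefore suffices to bound the number $M$ of points of $D\mathbb Z\cap[0,1]$ at which $|z|\le D^{3/2}\log^Cm$.

Fix grid points $u_1<\dots<u_j$, and write $d_i=u_i-u_{i-1}$. With probability $\gtrsim d_i$, a first-layer preactivation has slope in $[1,2]$ and its zero in the left half of $[u_{i-1},u_i]$. Such a neuron vanishes at all earlier points and is at least $d_i/2$ at $u_i$. By Chernoff's bound and Lemma A.1, w.o.p.

$$\operatorname{dist}\big(h_{L-1}(u_i),\ \operatorname{span}\{h_{L-1}(u_{i'}):i'<i\}\big)\gtrsim d_i^{3/2}.$$

For fixed $j$, this holds simultaneously for all tuples of grid points.

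The distance above is the conditional standard deviation of $z(u_i)$ given the earlier values. Hence

$$\mathbb E\binom Mj\le(\log^Cm)^j\,D^{1/2}\Big(\sum_{i\ge1}i^{-3/2}\Big)^{j-1}.$$

Markov's inequality gives $\Pr[M\ge m^{\eta/2}]=O_j(m^{-j\eta/3})$. Since $j$ is arbitrary, a union bound over $D$ finishes the proof. ∎
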